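# Regularized Nonlinear Regression without Identifiability: Reproducible Selection and Asymptotic Normality of Key Model Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

When data do not determine the parameters of a nonlinear model, a common remedy is an $L_1$-penalty on their deviations from typical values. The oracle theory for penalized regression, however, assumes the identifiability that this remedy is meant to supply. We remove that assumption. Our results hold for most choices of penalty weights and typical values, uniformly over smooth models, inputs and true parameters, with no condition on the information matrix. First, once the regularization parameter $\lambda$ exceeds $1/n$, the estimator is unique and selects the same key parameters as it would from noise-free data. Its trade-off between fit and variability is optimal in the worst case among all estimators. Second, once $\lambda$ exceeds $1/\sqrt n$, it is asymptotically normal around the noise-free solution, and a sandwich formula gives valid confidence regions. Third, neither threshold can be lowered. The bounds are non-asymptotic, and for analytic models the thresholds are exact up to powers of $\log n$.

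## 1 Introduction

Mechanistic models usually contain more parameters than an experiment can determine. Different parameter vectors may produce the same response, or responses that differ by less than the noise [11]. Least squares estimates then change greatly from one data set to the next, and their limit laws are generally not Gaussian [1, 6, 18].

Yoon et al. [20] addressed this problem with a Lasso [16] that shrinks toward typical values. Suppose that
$$y_i=f(x_i;\theta_0)+\epsilon_i,\qquad i=1,\dots,n,$$
where the inputs are deterministic and the parameters have been normalized to $\Theta=[0,1]^p$. Write $f(\theta)=(f(x_i;\theta))_{i\le n}$ and $\|v\|_n^2=n^{-1}\sum_i v_i^2$. With typical values $a_k$ and weights $w_k$, the estimator is
$$
\hat\theta\in\arg\min_{\theta\in\Theta}\Big[\tfrac12\|y-f(\theta)\|_n^2+\lambda\sum_{k=1}^p w_k|\theta_k-a_k|\Big].\tag{1}
$$
The parameters with $\hat\theta_k\ne a_k$ are the *key parameters*. Equal weights are used in [20], and other weights amount to other normalizing scales. In a head-neck model, the method reduced the variance of the estimates by about 71% with little loss of fit.

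The theory in [20] does not explain this finding. As in the classical results [10, 19], the limiting information matrix is assumed to be positive definite. Moreover, for the $L_1$-penalty its oracle theorem would need both $\sqrt n\lambda\to0$ and $\sqrt n\lambda\to\infty$. The authors suggest that regularization ensures a unique solution even without identifiability. This needs a qualification: for $f=\theta_1+\theta_2$ and $w_1=w_2$, the minimizers can fill a segment.

Several works cover parts of the question. Yoshida and Yoshida [21] obtain oracle properties in non-identifiable models. They require a fixed parsimonious true value whose submodel is identifiable and nondegenerate. Dinh and Ho [8] prove consistent input selection for analytic neural networks, without a limit law. Uniqueness under nondegeneracy conditions is studied in [5, 17]. For linear models, random weights appear in [12], and the noise-free Lasso is a selection target in [22], in both cases under eigenvalue conditions.

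In optimization, generic perturbations of a fixed semialgebraic problem have stable minimizers [9], which leads to central limit theorems for that fixed problem [7]. These theorems give no control when the penalty vanishes or the model approaches a singularity. Suggala and Netrapalli [15] bound the mean displacement of a nonconvex minimizer under a random linear perturbation. In our scaling their bound has order $1/(\lambda\sqrt n)$, and it addresses neither selection nor distribution.

Our objective is a theory of (1) that assumes nothing about identifiability. We make three contributions in Section 2. First, we prove uniqueness and reproducible selection down to $\lambda\approx1/n$, far below the level $1/\sqrt n$ at which the penalty dominates the noise in the gradient. Second, we prove a Gaussian approximation for $\lambda\gg1/\sqrt n$ that is uniform over singular, weakly identified and regular models. We are not aware of an earlier result of this kind. Third, we show that both thresholds are sharp. Section 3 applies the results to dynamical models.

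## 2 Reproducibility and Oracle Properties

Collect the weights and typical values in
$$u=(w,a)\in U=[1,2]^p\times[0,1]^p,$$
a cube of volume one, and put $P_u(\theta)=\sum_k w_k|\theta_k-a_k|$.

Since $\theta_0$ need not be estimable, the target is the *noise-free solution* $\theta^*$, which minimizes (1) with $y=f(\theta_0)$. Comparing criterion values gives
$$\|f(\theta^*)-f(\theta_0)\|_n^2\le4p\lambda,\qquad P_u(\theta^*)\le P_u(\theta)\ \text{ whenever } f(\theta)=f(\theta_0).$$
Thus $\theta^*$ nearly reproduces the true response, and it is at least as close to the typical values as any parameter that reproduces it exactly.

**Assumption 1 (Errors).** The $\epsilon_i$ are i.i.d. with mean zero, variance $\sigma^2>0$ and a finite fourth moment.

**Assumption 2 (Nonlinear function).** Each $f(x_i;\cdot)$ is $C^2$ on $\Theta$, with derivatives of orders $0,1,2$ bounded by $C_f$. For some integer $L\ge\max(2,\log n)$, there are polynomials $g_i$ of degree at most $L$ such that the derivatives of orders $0,1,2$ of $f(x_i;\cdot)-g_i$ are bounded by $1/n$ on $\Theta$.

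Throughout, $c$ and $C$ are positive constants depending only on $p$, $C_f$ and the error law. The letter $B$ denotes a number $CL^{d}$, where $d$ depends only on $p$. Their values may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Remark 1.** Assumption 2 is only a smoothness condition.

- If the $f(x_i;\cdot)$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\Theta$, truncated Chebyshev series give $L=O(\log n)$. Then $B$ is a power of $\log n$.
- If they are uniformly bounded in $C^k$ on a fixed real neighborhood, with $k\ge3$, the simultaneous Jackson theorem [2] gives a $C^2$ error of $O(L^{2-k})$. Then $L=O(n^{1/(k-2)})$. If this holds for every $k$, then $B=n^{o(1)}$.

The *pattern* of $\theta$ records, for each $k$, the sign of $\theta_k-a_k$ in $\{-1,0,1\}$ and whether $\theta_k$ equals $0$ or $1$. Coordinate $k$ is *free* if $\theta_k\notin\{0,a_k,1\}$. Let $g=(g_i)_{i\le n}$, and let a dot denote the Jacobian in $\theta$. For a matrix $M$ with $n$ rows, put $M^*=M^T/n$ and $\|M\|_n^2=\operatorname{tr}(M^*M)$.

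The first lemma shows that most penalties make the problem stable, however ill-conditioned the model is.

**Lemma 1.** *Let Assumption 2 hold, and let $1/n\le\lambda\le1$, $1\le A\le n$ and $\tilde y\in\mathbb R^n$. Put*
$$\Phi(\theta;u)=\|\tilde y-g(\theta)\|_n^2/(2\lambda)+P_u(\theta).$$
*For every $u$ outside a set of volume at most $B/A$, there is a $C^1$ map $b\mapsto T_b\in\Theta$ on $\{b\in\mathbb R^p:|b|\le1/A\}$ with the following properties. Here $D_b=-\partial T_b/\partial b$ and $M_b=\dot g(T_b)D_b$.*

*(a) $\Phi(\theta;u)+b^T\theta\ge\Phi(T_b;u)+b^TT_b+|\theta-T_b|^2/A$ for all $\theta\in\Theta$.*

*(b) The pattern of $T_b$ does not depend on $b$, and $\|D_b\|\le A$.*

*(c) $\|M_b-M_0\|_n\le A|b|\,(\|M_0\|_n+\lambda)$.*

The second lemma identifies a small nonlinear perturbation with a small linear one.

**Lemma 2.** *Let $u$ be as in Lemma 1. Let $N$ be a $C^2$ function with $|\nabla N|\le\eta$ and $\|\nabla^2N\|\le\eta$ on $\Theta$, where $\eta\le1/A$. Then $\Phi(\cdot;u)+N$ has a unique minimizer. It equals $T_b$ for some $b$ with $b=\nabla N(T_b)$.*

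We now turn to uniqueness, selection and variability.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1/n\le\lambda\le1$. Draw $u$ uniformly from $U$, independently of the errors. Then, for every $\theta_0\in\Theta$:*

*(i) With probability at least $1-B(n\lambda)^{-1/4}$, both $\hat\theta$ and $\theta^*$ are unique and*
$$\operatorname{sgn}(\hat\theta_k-a_k)=\operatorname{sgn}(\theta^*_k-a_k)\quad\text{for all }k.$$

*(ii) $\mathbb E|\hat\theta-\theta^*|\le B(n\lambda)^{-1/2}$.*

*(iii) $\mathbb E\|f(\hat\theta)-f(\theta_0)\|_n^2\le C\lambda+B/n$. This also holds for each fixed $u$.*

To describe the distribution, let $S$ be the set of free coordinates of $\theta^*$. A subscript $S$ restricts vectors and derivatives to these coordinates. Define
$$
J=\dot f_S(\theta^*),\qquad \Gamma=J^*J,\qquad H=\nabla_S^2\,\tfrac12\|f(\theta_0)-f(\theta)\|_n^2\Big|_{\theta=\theta^*},
$$
$$
\Omega=\frac{\sigma^2}{n}H^{-1}\Gamma H^{-1},\qquad s^2=\operatorname{tr}\Omega .
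$$
Let $\hat\Omega$ be the same expression with $\hat\theta$ and $y$ in place of $\theta^*$ and $f(\theta_0)$. The next theorem is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a number $B$ for which the following is true. Let $0<\lambda\le1$ and $0<\delta<1$, and suppose that*
$$\tau:=\frac{B}{\delta\lambda\sqrt n}\le1 .$$
*For every $\theta_0\in\Theta$, there is a nonrandom subset of $U$, of volume at least $1-\delta$, on which the following statements hold.*

*(i) $\theta^*$ is unique. With probability at least $1-\tau$, $\hat\theta$ is unique and has the pattern of $\theta^*$. If $S$ is empty, this means that $\hat\theta=\theta^*$.*

*Suppose from now on that $S$ is not empty.*

*(ii) $H\succeq(\delta\lambda/B)I$ and $c/\sqrt n\le s\le B/(\delta\sqrt{n\lambda})$.*

*(iii) We have*
$$\hat\theta_S-\theta_S^*=H^{-1}J^*\epsilon+R,\qquad \mathbb E\min\{1,|R|/s\}\le\tau .$$
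*Moreover, if $Z\sim N(0,\Omega)$ and $h$ has derivatives of orders $0$ to $3$ bounded by one, then*
$$\big|\mathbb E\,h\big((\hat\theta_S-\theta^*_S)/s\big)-\mathbb E\,h(Z/s)\big|\le\tau .$$

*(iv) $\mathbb E\min\{1,\|\hat\Omega-\Omega\|/s^2\}\le\tau$, where the minimum is read as one if the difference is undefined.*

By (i), $\hat\theta$ coincides with high probability with the estimator of an oracle who knows which parameters to fix. By (ii), invertibility of $H$ is a conclusion. The matrix $\Gamma$ may be singular.

**Remark 2.** The exceptional set depends on the unknown $\theta_0$. It is avoided by drawing $u$ once, independently of the errors. Any density bounded by $\rho$ gives exceptional probability at most $\rho\delta$, so a small random perturbation of preferred weights and typical values suffices.

**Remark 3.** One may wish to keep $a$ fixed, for example because $\theta_{0k}=a_k$ exactly for some $k$, as assumed in [20]. Fix any $u\in U$ and use the penalty $P_u(\theta)+v^T(\theta-a)$, which weights upward and downward deviations differently. Theorem 2 then holds for all $v\in[-\frac12,\frac12]^p$ outside a set of volume $\delta$.

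The last theorem shows that the thresholds cannot be improved.

**Theorem 3.** *Let the errors be Gaussian.*

*(i) Let $p=1$, $0<\lambda\le1$ and $f(x_i;\theta)=4\sqrt\lambda\,\theta$. If $n\lambda$ stays bounded, then $P(\hat\theta=0)$ and $P(\hat\theta=1)$ stay bounded away from zero, uniformly in $u$ and $\theta_0$.*

*(ii) In the same model, let $\lambda\ge1/n$. Let $\tilde\theta(y,u)\in[0,1]$ be any randomized estimator with $\mathbb E\|f(\tilde\theta)-f(\theta_0)\|_n^2\le\lambda$ for all $\theta_0$. For every target $t(u,\theta_0)\in[0,1]$ and all large $n$,*
$$\sup_{\theta_0}\mathbb E|\tilde\theta-t(u,\theta_0)|\ge c\,(n\lambda\log n)^{-1/2}.$$

*(iii) There are a quadratic model with $p=3$, a fixed $\theta_0$ and a nonempty open set $U_0\subset U$ with the following property. If $n\lambda\to\infty$, $\sqrt n\lambda$ stays bounded and $u\in U_0$, then no sequence $(\hat\theta-t_n)/s_n$, with nonrandom $t_n\in\mathbb R^3$ and $s_n>0$, has a nonconstant Gaussian limit.*

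Appendix A contains the proofs of both lemmas. Appendices B, C and D contain the proofs of Theorems 1, 2 and 3. Remark 3 is proved at the end of Appendix C.

## 3 Application to Dynamical Models

### 3.1 Parametric model

Consider a sampled closed-loop system
$$\xi_{i+1}=\mathbf A(\theta)\xi_i+\mathbf b(\theta)r_i,\qquad \xi_0=0,\qquad f(x_i;\theta)=\mathbf c(\theta)^T\xi_i,$$
with a bounded command signal $r_i$. Suppose that the coefficients are analytic near $\Theta$ and that $\mathbf A(\theta)$ has spectral radius less than one on $\Theta$.

By compactness and the resolvent formula, $\|\mathbf A(\theta)^j\|$ decays geometrically, uniformly on a complex neighborhood of $\Theta$. The outputs are therefore holomorphic and bounded there, uniformly in $i$. Theorems 1 and 2 apply with $B$ a power of $\log n$. The input need not be persistently exciting, and the realization need not be minimal.

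### 3.2 Choosing the number of key parameters

In [20], regularization is increased until a prescribed number of key parameters remains. Suppose that this search runs over a fixed grid $\lambda_1<\dots<\lambda_m$ in $[1/n,1]$. By Theorem 1 and a union bound, the noisy and noise-free key sets agree at all grid points with probability at least $1-mB(n\lambda_1)^{-1/4}$. On that event the search returns the same $\lambda$ and the same key parameters as it would without noise.

### 3.3 Confidence regions

Replace $\sigma^2$ in $\hat\Omega$ by $\|y-f(\hat\theta)\|_n^2$. Let $\hat q$ be the $(1-\alpha)$-quantile of $\max_k|Z_k|$ for $Z\sim N(0,\hat\Omega)$. Take any sequence of models, inputs and true parameters with $p$, $C_f$ and the error law fixed. Suppose that $\lambda\to0$, $\tau\to0$, $u$ lies in the set of Theorem 2, and $S\ne\emptyset$. Then
$$P\big(|\hat\theta_k-\theta_k^*|\le\hat q\ \text{ for all }k\big)\to1-\alpha .$$

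To see this, note that the variance estimate is consistent by Theorem 1(iii). Every subsequence has a further subsequence along which $S$ is constant and $\Omega/s^2\to\Sigma$, with $\operatorname{tr}\Sigma=1$. Along it, Theorem 2 gives $(\hat\theta_S-\theta^*_S)/s\to N(0,\Sigma)$ in law and $\hat\Omega/s^2\to\Sigma$ in probability. The maximum norm of $N(0,\Sigma)$ has a continuous distribution function that is strictly increasing on $(0,\infty)$, and the claim follows.

## 4 Discussion

We found three regimes for (1), up to the factor $B$.

| Regularization | Reproducible signs and estimates | Gaussian law |
|---|---|---|
| $\lambda\lesssim n^{-1}$ | can fail | can fail |
| $n^{-1}\ll\lambda\lesssim n^{-1/2}$ | for every smooth model | can fail |
| $n^{-1/2}\ll\lambda\le1$ | for every smooth model | for every smooth model |

Theorem 1 quantifies the kind of exchange observed in [20]. A loss of order $\lambda$ in fit reduces the variability of the parameters to order $(n\lambda)^{-1/2}$. By Theorem 3(ii), no estimator does essentially better in the worst case.

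Two observations drive the proofs. First, the sign of a key parameter is a mixed second derivative of the optimal value, taken in its weight and its typical value. Selection can therefore be controlled through optimal values, even when the noise dominates the penalty in the gradient. Second, the sensitivity of the parameters to the data is, up to signs and scale, the transpose of the sensitivity of the fitted curve to the weights. Lemma 1(c) controls the latter in relative terms. This gives an expansion at the true scale $s$, although that scale is unknown.

Lemma 1(a) and (b) are quantitative forms of tilt stability [13] and of its genericity [9]. Replacing smooth functions by polynomials in order to use complexity bounds is Yomdin's method [23]. The mixed-derivative estimate in Appendix B is a simple relative of the sublevel set estimates in [4].

The results have limitations.

- Inference concerns $\theta^*$. This is why uniformity does not conflict with the impossibility results of [14], which concern centering at $\theta_0$.
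- Key parameters need not be identifiable. In Theorem 3(iii) all three are selected, although a whole curve of parameters reproduces the true response.
- The Gaussian approximation is at the scale $s$, so it need not resolve contrasts with much smaller variance. For fixed $\delta$, however, $R=O_p(B^2n^{-1}\lambda^{-3/2})$. This is $o_p(n^{-1/2})$ if $B=n^{o(1)}$ and $\lambda=n^{-\gamma}$ with $\gamma<1/3$.
- The dimension $p$ is fixed, the constants are too large for numerical use, and the theorems concern global minimizers.

## 5 Conclusions

For most weights and typical values, $L_1$-regularization gives every smooth nonlinear regression a unique solution, reproducible key parameters and, with enough regularization, a Gaussian law with an estimable covariance. No identifiability is needed. The thresholds for selection and normality are $1/n$ and $1/\sqrt n$. The exact logarithmic factors and the dependence on $p$ remain open.

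## Appendix A Proofs of Lemmas 1 and 2

### A.1 Semialgebraic estimates

Call a set *tame* if it is defined by a first-order formula over $\mathbb R$ whose length is bounded in terms of $p$ and whose atoms are sign conditions on polynomials of degree at most $2L$. Each atom counts as one symbol, and its coefficients are arbitrary. A function is tame if its graph is tame. Minima over $\Theta$, partial derivatives, and the set where a tame function is locally $C^2$ are again tame.

We use two standard facts [3, Chapters 5 and 14].

- By quantifier elimination with a bounded number of variables, a tame set has a quantifier-free description by at most $B$ polynomials of degree at most $B$. It therefore meets each line in a union of at most $B$ points and intervals.
- A semialgebraic function on a cube is locally $C^2$ outside a null set.

These bounds do not depend on the coefficients, which is the source of all uniformity below. They have two consequences.

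First, for a tame set $X\subset U$ and $0<\rho\le1$,
$$\operatorname{vol}\big(X+[-\rho,\rho]^{2p}\big)\le\operatorname{vol}(X)+B\rho.\tag{A.1}$$
To see this, enlarge $X$ in one coordinate at a time. Each intermediate set is tame, and each step adds length at most $2\rho B$ on every line in that direction.

Second, for a tame function $\varphi$ defined almost everywhere on $U$ and a Borel function $h\ge0$,
$$\int_U h(\varphi)\,|\partial_j\varphi|\,du\le B\int_{\mathbb R}h(t)\,dt.\tag{A.2}$$
On each line in direction $j$, the sets $\{\partial_j\varphi>0\}$ and $\{\partial_j\varphi<0\}$ consist of at most $B$ points and intervals. Change variables on each interval and apply Fubini's theorem. In particular,
$$\int_U|\partial_j\varphi|\,du\le B\sup|\varphi|.\tag{A.3}$$

Let $\mathcal E\subset\mathbb R^n$ be the span of all vectors $g(\theta)$. It contains the derivatives of $g$ and has dimension at most $(L+1)^p\le B$. Fix a basis $(q_l)$ of $\mathcal E$ that is orthonormal for $\langle\cdot,\cdot\rangle_n$.

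### A.2 Derivatives of the optimal value

Let $V(u)=\min_\theta\Phi(\theta;u)$, and let $T(u)$ be the lexicographically smallest minimizer. Both are tame. Put $\nu_k=\operatorname{sgn}(T_k-a_k)$. Outside a tame null set $X_0\supset\partial U$, the map $T$ is locally $C^2$ with locally constant pattern, so $V$ is locally $C^2$.

For $u\notin X_0$, the function $u'\mapsto\Phi(T(u);u')-V(u')$ is nonnegative and vanishes at $u$. This gives the first two of the identities
$$
\partial_{w_k}V=|T_k-a_k|,\qquad \partial_{a_k}V=-w_k\nu_k\ \text{ if }\nu_k\ne0,\qquad \partial_{a_k}\partial_{w_k}V=-\nu_k.\tag{A.4}
$$
The third follows from the second if $\nu_k\ne0$. If $\nu_k=0$, it follows from the first, because $T_k-a_k$ then vanishes near $u$.

### A.3 Proof of Lemma 1

It suffices to prove the conclusions with $BA$ in place of $A$, outside a set of volume $B/A$. We may then replace $A$ by $A/B$. If $A/B<1$, the asserted volume bound is vacuous.

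**Step 1: the exceptional set.** Let $X_1$ be the set where $|\partial_{w_k}T_j|>A$ for some $j,k$. By (A.3), $\operatorname{vol}(X_1)\le B/A$. Put
$$m_{lk}(u)=\partial_{w_k}\langle q_l,g(T(u))\rangle_n .$$
Outside $X_0\cup X_1$ we have $|m_{lk}|\le CA$. Let $X_{lk}$ be the set of $u\notin X_0\cup X_1$ at which
$$\max_j|\partial_{w_j}m_{lk}|>A(|m_{lk}|+\lambda).$$
Apply (A.2) with $h(t)=\mathbf 1\{|t|\le CA\}/(|t|+\lambda)$. This gives
$$\operatorname{vol}(X_{lk})\le (B/A)\log(1+CA/\lambda).$$
The logarithm can be absorbed into $B$, since $A/\lambda\le n^2$ and $L\ge\log n$.

There are at most $B$ sets $X_0,X_1,X_{lk}$, and each is tame. By (A.1), for all $u$ outside a set of volume $B/A$, the cube $Q=u+[-1/A,1/A]^{2p}$ lies in $U$ and avoids all of them. Fix such a $u=(w,a)$. The pattern of $T$ is constant on $Q$. Let $S$ be its set of free coordinates.

**Step 2: growth.** Let $u'=(w',a)$ with $\max_k|w'_k-w_k|\le1/(2A)$, and put $\theta'=T(u')$. For $\theta\in\Theta$, define
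$$\Delta=\Phi(\theta;u')-V(u'),\qquad d_k=|\theta_k-a_k|-|\theta'_k-a_k|.$$
Let $z_k=|\theta_k-a_k|$ if $\theta_k-a_k$ and $\theta_k'-a_k$ have strictly opposite signs, and let $z_k=0$ otherwise. Then
$$|\theta_k-\theta_k'|\le|d_k|+2z_k.$$

Change $w_k'$ by $t$, where $|t|\le1/(2A)$. We have $\Phi\ge V$ everywhere and $|\partial_{w_k}^2V|\le A$ on $Q$. Hence
$$0\le\Delta+td_k+At^2/2 .$$
The choice $t=-d_k/(2A)$ gives $d_k^2\le8A\Delta/3$. If $k\notin S$, then $T_k$ does not depend on $w$ in $Q$. The quadratic term is then absent, and $|d_k|\le2A\Delta$.

If $z_k>0$, move $a_k$ toward $\theta_k$ by $t=z_k/(2A)$. This lowers $\Phi(\theta;\cdot)$ by $w_k't$ and, by (A.4), raises $V$ by $w_k't$. Hence $\Delta\ge2t$, that is, $z_k\le A\Delta$. Since also $z_k\le1$, we obtain
$$
|\theta-\theta'|^2\le14pA\Delta,\qquad z_k\le A\Delta,\qquad |\theta_k-\theta_k'|\le4A\Delta\quad(k\notin S).\tag{A.5}
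$$

**Step 3: linear perturbations.** For $|b|_1\le1/(8A)$, set $w'_k=w_k+\nu_kb_k$ for $k\in S$ and $w_k'=w_k$ otherwise. Define $T_b=T(u')=\theta'$. Part (b) follows from Step 1.

For $k\in S$ we have $(\theta_k-a_k)-\nu_k|\theta_k-a_k|=-2\nu_kz_k$. Therefore
$$
\begin{aligned}
\Phi(\theta;u)+b^T\theta-\Phi(\theta';u)-b^T\theta'
&=\Delta-2\sum_{k\in S}b_k\nu_kz_k+\sum_{k\notin S}b_k(\theta_k-\theta_k')\\
&\ge\Delta(1-4A|b|_1)\ \ge\ \Delta/2 .
\end{aligned}
$$
Together with (A.5), this proves (a).

**Step 4: sensitivities.** Column $k$ of $M_b$ is $-\nu_k\sum_lm_{lk}(u')q_l$ for $k\in S$, and it is zero otherwise. The segment from $u$ to $u'$ lies in $Q$, so Gronwall's inequality gives
$$|m_{lk}(u')-m_{lk}(u)|\le2A|b|_1\,(|m_{lk}(u)|+\lambda).$$
Summing squares over the at most $B$ pairs $(l,k)$ with $k\in S$ proves (c). ∎

### A.4 Proof of Lemma 2

The map $b\mapsto\nabla N(T_b)$ sends the ball $|b|\le1/A$ continuously into itself. By Brouwer's theorem it has a fixed point $b$. Lemma 1(a) and Taylor's theorem give
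$$\Phi(\theta;u)+N(\theta)-\Phi(T_b;u)-N(T_b)\ge(1/A-\eta/2)\,|\theta-T_b|^2 .$$
The right side is positive for $\theta\ne T_b$. ∎

## Appendix B Proof of Theorem 1

Let $e$ be the $\|\cdot\|_n$-norm of the orthogonal projection of $\epsilon$ onto $\mathcal E$. Then
$$\mathbb E e^2=\sigma^2\dim(\mathcal E)/n\le B/n,\qquad P(\|\epsilon\|_n>2\sigma)\le C/n.\tag{B.1}$$

**Step 1: the polynomial model.** Fix $\epsilon$, and put $r(\theta)=g(\theta)-g(\theta_0)$. For $j=0,1$, let $V^j$, $T^j$ and $\nu^j$ be the optimal value, minimizer and signs of
$$\frac{\|r(\theta)\|_n^2}{2\lambda}-j\,\frac{\langle\epsilon,r(\theta)\rangle_n}{\lambda}+P_u(\theta).$$
Up to a constant, this is $\Phi$ with $\tilde y=g(\theta_0)+j\epsilon$.

Comparison with $\theta_0$ gives $\|r(T^j)\|_n\le2e+2\sqrt{p\lambda}$. Evaluating each criterion at the minimizer of the other shows that $\varphi=V^1-V^0$ satisfies
$$\sup_U|\varphi|\le\zeta:=e\,(2e+2\sqrt{p\lambda})/\lambda .$$
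By (B.1) and $n\lambda\ge1$, we have $\mathbb E\zeta\le B(n\lambda)^{-1/2}$.

Now apply (A.4), which holds for almost every $u$. If $\nu_k^0\nu_k^1\ne-1$, then $|T_k^1-T_k^0|=|\partial_{w_k}\varphi|$. Otherwise $|\partial_{a_k}\varphi|=2w_k\ge|T_k^1-T_k^0|$. Thus (A.3) yields
$$\int_U|T^1-T^0|\,du\le B\zeta.\tag{B.2}$$

Next put $\psi=\partial_{w_k}\varphi$. Then $\int_U|\psi|\le B\zeta$ and $|\partial_{a_k}\psi|=|\nu_k^1-\nu_k^0|$. For $t>0$, Markov's inequality and (A.2) give
$$
\operatorname{vol}\{\nu_k^1\ne\nu_k^0\}\le\operatorname{vol}\{|\psi|>t\}+\int_U\mathbf 1\{|\psi|\le t\}\,|\partial_{a_k}\psi|\,du\le B\zeta/t+Bt.\tag{B.3}
$$
With $t=(n\lambda)^{-1/4}$, the expectation of the right side is at most $B(n\lambda)^{-1/4}$.

**Step 2: the original model.** We may assume that $n\lambda$ exceeds a large constant, since otherwise (i) and (ii) are trivial. Suppose that $\|\epsilon\|_n\le2\sigma$.

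After division by $\lambda$, the criteria for $\theta^*$ and $\hat\theta$ differ from the two polynomial criteria by functions whose first and second derivatives are at most $C/(n\lambda)$. Apply Lemmas 1 and 2 to each, with $A=\sqrt{n\lambda}$. Outside a set of $u$ of volume $B/A$, the points $\theta^*$ and $\hat\theta$ are unique. They have the patterns of $T^0$ and $T^1$, respectively, and lie within $CA/(n\lambda)=C/A$ of them. Combining this with (B.1)–(B.3) proves (i) and (ii).

**Step 3: the fit.** Put $\hat r=f(\hat\theta)-f(\theta_0)$. Comparison with $\theta_0$ and Assumption 2 give
$$\tfrac12\|\hat r\|_n^2\le\langle\epsilon,\hat r\rangle_n+2p\lambda\le e\|\hat r\|_n+4\|\epsilon\|_n/n+2p\lambda .$$
Part (iii) follows from (B.1). ∎

## Appendix C Proof of Theorem 2

Apply Lemma 1 with $\tilde y=g(\theta_0)$ and $A=B_1/\delta$, where $B_1$ is a sufficiently large number of the form $B$. Put
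$$\kappa=\frac1{\lambda\sqrt n},\qquad K(\theta)=\frac{\|r(\theta)\|_n^2}{2\lambda},\qquad m=\|M_0\|_n .$$
We take the $B$ of the theorem to be at least a large constant times $B_1$. Then $\tau\le1$ makes $A\kappa$ smaller than any prescribed constant, and in particular $A\le n$ and $\lambda\ge1/n$. It suffices to bound each error by a number of the form $BA\kappa$.

The functions $\langle q_l,r(T(u))\rangle_n$ are bounded by $2\sqrt{p\lambda}$. Hence (A.3) gives $\int_U|m_{lk}|\le B\sqrt\lambda$. After removing a further set of volume $B/A$, we have
$$m\le A\sqrt\lambda.\tag{C.1}$$
The total removed volume is at most $\delta$. Fix $u$ outside the removed set.

**Step 1: selection.** After division by $\lambda$, the noise-free criterion is $K+P_u+N_0$. Up to a constant, the observed criterion is $K+P_u+N_1+N_2$, where
$$N_1(\theta)=-\langle\epsilon,g(\theta)\rangle_n/\lambda$$
and $N_0,N_2$ are approximation errors.

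The first two derivatives of $N_0$ are bounded by $\eta_0=C/(n\lambda)$. On $\{\|\epsilon\|_n\le2\sigma\}$, the same holds for $N_2$. On that event, the first two derivatives of $N_1$ and of $N_1+N_2$ are bounded by
$$\eta=C\kappa Y\ge\eta_0,\qquad\text{where } Y=1+\sqrt n\,e\ \text{ and }\ \mathbb EY^2\le B.$$

Let $W$ be the event $\{\|\epsilon\|_n\le2\sigma,\ A\eta\le1/2\}$. By (B.1) and Markov's inequality, $P(W^c)\le BA\kappa$. Lemma 2 shows that $\theta^*$ is unique, has the pattern of $T_0$, and satisfies
$$|\theta^*-T_0|\le A\eta_0.\tag{C.2}$$
On $W$, it also shows that $\hat\theta$ is unique and equals $T_b$ with $b=\nabla(N_1+N_2)(\hat\theta)$. This proves (i). Assume now that $S\ne\emptyset$.

**Step 2: a lower bound on the sensitivity.** Stationarity in the free coordinates reads
$$\partial_kK(T_b)+w_k\nu_k+b_k=0,\qquad k\in S.\tag{C.3}$$
The other coordinates of $T_b$ are constant. Differentiating in $b$ shows that $D_b$ vanishes outside its $S\times S$ block, and that this block is $(\nabla_S^2K(T_b))^{-1}$. The block is symmetric, and it is positive definite because $T_b$ is a minimizer. From now on we restrict $D_b$ and $M_b$ to $S$.

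Let $J_0=\dot g_S(T_0)$. Let $\mu^2$ be the largest eigenvalue of $J_0^*J_0$, with unit eigenvector $v$. By (C.3), $|J_0^*r(T_0)|\ge\lambda$. Since $\|r(T_0)\|_n\le2\sqrt{p\lambda}$, it follows that
$$c\sqrt\lambda\le\mu\le C,\qquad \lambda\,v^TD_0^{-1}v\le\mu^2+C\sqrt\lambda .$$
Using the Cauchy–Schwarz inequality twice,
$$
\mu m\ge\langle J_0v,J_0D_0v\rangle_n=\mu^2v^TD_0v\ge\frac{\mu^2}{v^TD_0^{-1}v}\ge\frac{\lambda\mu^2}{\mu^2+C\sqrt\lambda}.
$$
Hence
$$m\ge\frac{\lambda}{\mu+C\sqrt\lambda/\mu}\ge c\lambda.\tag{C.4}$$
Lemma 1(c) now becomes the purely relative bound
$$\|M_b-M_0\|_n\le CA|b|\,m.\tag{C.5}$$

**Step 3: the sandwich matrices.** Let $N$ be a perturbation as in Lemma 2, with bound $\eta'$ satisfying $\eta_0\le\eta'\le1/(2A)$. Let $T_b$ be the corresponding minimizer, and put $H_N=\lambda\nabla_S^2(K+N)(T_b)$. Then
$$H_N\succeq\frac{\lambda}{2A}I,\qquad \lambda H_N^{-1}=D_b\big(I+\nabla_S^2N(T_b)\,D_b\big)^{-1}.$$
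Also, by (C.4),
$$\|\dot f_S(T_b)D_b-M_b\|_n\le CA/n\le CA\eta'm.$$
With (C.5), these relations give
$$\|\lambda\dot f_S(T_b)H_N^{-1}-M_0\|_n\le CA\eta'm .$$

Let $G=JH^{-1}$, and let $\hat G$ be its sample version. Taking $N=N_0$, and then $N=N_1+N_2$ on $W$, we obtain
$$\|\lambda G-M_0\|_n\le CA\eta_0m,\qquad\|\lambda\hat G-M_0\|_n\le CA\eta m.\tag{C.6}$$
Since $s=\sigma\|G\|_n/\sqrt n$ and $A\eta_0$ is small,
$$\sigma\kappa m/2\le s\le2\sigma\kappa m.\tag{C.7}$$
Part (ii) follows from the bound on $H_{N_0}=H$, together with (C.1), (C.4) and (C.7).

Furthermore, $\Omega=\sigma^2G^*G/n$ and $\hat\Omega=\sigma^2\hat G^*\hat G/n$. So (C.6) gives $\|\hat\Omega-\Omega\|\le CA\eta s^2$ on $W$. Taking expectations proves (iv).

**Step 4: linearization.** Work on $W$. The path $t\mapsto T_{tb}$, $0\le t\le1$, joins $T_0$ to $\hat\theta$ and moves only the coordinates in $S$. Let $\ell$ be its length. Its velocity is $-D_{tb}b_S$, and
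$$b=\nabla N_1(T_{tb})+\big[\nabla N_1(\hat\theta)-\nabla N_1(T_{tb})\big]+\nabla N_2(\hat\theta).$$
The last two terms have norms at most $\eta\ell$ and $\eta_0$. For the first term, symmetry of $D_{tb}$ gives
$$-D_{tb}\nabla_SN_1(T_{tb})=M_{tb}^*\epsilon/\lambda .$$
The columns of $M_{tb}$ lie in $\mathcal E$, so (C.5) yields
$$\Big|\frac{d}{dt}(T_{tb})_S-\frac{M_0^*\epsilon}{\lambda}\Big|\le CA\eta\,\frac{me}{\lambda}+A\eta\ell+A\eta_0.\tag{C.8}$$
Since $|M_0^*\epsilon|\le me$ and $A\eta\le1/2$, integration gives $\ell\le C(me/\lambda+A\eta_0)$.

Insert this bound into (C.8) and integrate again. Then use (C.2) and (C.6) to replace $T_0$ by $\theta^*$ and $M_0/\lambda$ by $G$. For $R=\hat\theta_S-\theta_S^*-G^*\epsilon$, the result is
$$|R|\le C\Big(A\eta\,\frac{me}{\lambda}+A\eta_0+A\eta_0\frac m\lambda\Big).$$
By (C.7), the first term is at most $CA\kappa Y^2s$. The third is at most $CA\kappa s$, and by (C.4) so is the second. Therefore
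$$\mathbb E\min\{1,|R|/s\}\le P(W^c)+CA\kappa\,\mathbb EY^2\le BA\kappa.\tag{C.9}$$

**Step 5: Gaussian approximation.** Write $G^*\epsilon/s=\sum_i\gamma_i\epsilon_i$, where $\gamma_i$ is row $i$ of $G$ divided by $ns$. Then $\sigma^2\sum_i|\gamma_i|^2=1$. The rows of $J$ are bounded, $\|H^{-1}\|\le2A/\lambda$ and $s\ge c/\sqrt n$. Hence $\max_i|\gamma_i|\le CA\kappa$.

Replace the $\epsilon_i$ one at a time by independent $N(0,\sigma^2)$ variables, as in Lindeberg's argument. A third-order Taylor expansion gives
$$|\mathbb Eh(G^*\epsilon/s)-\mathbb Eh(Z/s)|\le C\sum_i|\gamma_i|^3\le CA\kappa .$$
Since $h$ is bounded and Lipschitz, (C.9) completes the proof of (iii). ∎

**Proof of Remark 3.** Regard $V$ and $T$ as functions of the vector $v$ in the penalty. Carry out Step 1 of Appendix A.3 with derivatives in $v$, and set $T_b=T(v+b)$. Parts (b) and (c) of Lemma 1 follow as before.

Now $\nabla V=T-a$. Changing coordinate $k$ of $v+b$ by $t$ gives
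$$0\le\Delta+t(\theta_k-\theta_k')+At^2/2,$$
where $\theta'=T_b$. Thus $|\theta_k-\theta'_k|^2\le8A\Delta/3$, which gives (a).

The penalty lies between $0$ and $5p/2$, and its slopes in the free coordinates have absolute value at least $1/2$. The proof above therefore applies with different constants. ∎

## Appendix D Proof of Theorem 3

**Proof of (i).** Let $\bar\epsilon$ be the mean error, and put $z=\bar\epsilon/(4\sqrt\lambda)$. Up to a constant, the criterion is
$$8\lambda(\theta-\theta_0-z)^2+\lambda w|\theta-a|.$$
Hence $\hat\theta=1$ if $z\ge2$, and $\hat\theta=0$ if $z\le-2$. The centered Gaussian variable $z$ has variance $\sigma^2/(16n\lambda)$, which stays bounded away from zero.

**Proof of (ii).** Let $\psi(\theta_0)=\mathbb E\tilde\theta$. The condition on the fit gives $|\psi(\theta_0)-\theta_0|\le1/4$. Thus $\psi'(\theta_0)\ge1/2$ for some $\theta_0$.

The standard normal variable $Z=\sqrt n\,\bar\epsilon/\sigma$ is independent of $u$. By the score identity and truncation at $|Z|=2\sqrt{\log n}$,
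$$
\frac{\sigma}{8\sqrt{n\lambda}}\le\mathbb E\big[(\tilde\theta-t(u,\theta_0))Z\big]\le2\sqrt{\log n}\;\mathbb E|\tilde\theta-t(u,\theta_0)|+n^{-2}.
$$
This proves the claim.

**Proof of (iii).** Write $(\alpha,\beta,\gamma)=\theta-(\frac12,\frac12,\frac12)$ and
$$F(\theta)=(\alpha,\ \alpha\beta,\ \gamma-\beta^2).$$
For $n$ divisible by three, split the observations into three equal groups, and let $f(x_i;\theta)=\sqrt3F_j(\theta)$ in group $j$. Let $\theta_0$ be the center of $\Theta$. Up to a constant, the criterion is
$$\tfrac12|z-F(\theta)|^2+\lambda P_u(\theta),\qquad z\sim N(0,\sigma^2I_3/n).$$

Let $U_0$ consist of the interior points of $U$ with $w_2<0.6\,w_3$ and all $a_k<0.1$. On the curve $F=0$, the penalty is a strictly convex function of $\beta$. Its minimizer $\theta_\infty$ has
$$\beta_\infty=-w_2/(2w_3)\in(-0.3,-0.25),$$
and all three of its coordinates are free.

Comparison with $\theta_\infty$ gives $F(\hat\theta)\to0$ in probability and $P_u(\hat\theta)\le P_u(\theta_\infty)+|z|^2/(2\lambda)$. Since $n\lambda\to\infty$, we get $\hat\theta\to\theta_\infty$ in probability.

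With probability tending to one, the residual $\rho=z-F(\hat\theta)$ therefore satisfies the stationarity equations
$$\rho_1+\hat\beta\rho_2=\lambda w_1,\qquad\hat\alpha\rho_2-2\hat\beta\rho_3=\lambda w_2,\qquad\rho_3=\lambda w_3 .$$
They give
$$
\hat\alpha=\frac{z_1+\hat\beta z_2-\lambda w_1}{1+\hat\beta^2},\qquad
\hat\beta-\beta_\infty=\frac{\hat\alpha\,(z_2-\hat\alpha\hat\beta)}{2\lambda w_3},\qquad
\hat\gamma=\hat\beta^2+z_3-\lambda w_3 .
$$

Pass to a subsequence along which $\sqrt n\lambda$ converges. Then $\sqrt n(\hat\alpha,\ z_2-\hat\alpha\hat\beta)$ converges to a Gaussian pair $(X_1,X_2)$ with nonsingular covariance. Consequently, $n\lambda(\hat\theta-\theta_\infty)$ converges to a vector whose second coordinate is $X_1X_2/(2w_3)$.

This variable is neither constant nor Gaussian, because its moment generating function is infinite at large arguments. By convergence of types, any nonconstant limit of $(\hat\theta-t_n)/s_n$ is a shifted positive multiple of that vector. It is therefore not Gaussian. ∎

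## References

1. Andrews, D.W.K., Cheng, X.: Estimation and inference with weak, semi-strong, and strong identification. Econometrica 80 (2012)
2. Bagby, T., Bos, L., Levenberg, N.: Multivariate simultaneous approximation. Constr. Approx. 18 (2002)
3. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
4. Carbery, A., Christ, M., Wright, J.: Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. 12 (1999)
5. Cox, G.: Almost sure uniqueness of a global minimum without convexity. arXiv:1803.02415
6. Davies, R.B.: Hypothesis testing when a nuisance parameter is present only under the alternative. Biometrika 64 (1977)
7. Davis, D., Drusvyatskiy, D., Jiang, L.: Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632
8. Dinh, V., Ho, L.S.T.: Consistent feature selection for analytic deep neural networks. NeurIPS (2020), arXiv:2010.08097
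9. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694
10. Fan, J., Li, R.: Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96 (2001)
11. Gutenkunst, R.N., et al.: Universally sloppy parameter sensitivities in systems biology models. PLoS Comput. Biol. 3 (2007)
12. Meinshausen, N., Bühlmann, P.: Stability selection. J. R. Stat. Soc. B 72 (2010)
13. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. 8 (1998)
14. Pötscher, B.M., Leeb, H.: On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. arXiv:0711.0660
15. Suggala, A.S., Netrapalli, P.: Online non-convex learning: following the perturbed leader is optimal. arXiv:1903.08110
16. Tibshirani, R.: Regression shrinkage and selection via the lasso. J. R. Stat. Soc. B 58 (1996)
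17. Tibshirani, R.J.: The lasso problem and uniqueness. Electron. J. Stat. 7 (2013)
18. Watanabe, S.: Algebraic Geometry and Statistical Learning Theory. Cambridge University Press (2009)
19. Wu, C.-F.: Asymptotic theory of nonlinear least squares estimation. Ann. Statist. 9 (1981)
20. Yoon, K., You, H., Wu, W.-Y., Lim, C.Y., Choi, J., et al.: Regularized nonlinear regression for simultaneously selecting and estimating key model parameters. arXiv:2104.11426
21. Yoshida, J., Yoshida, N.: Penalized estimation for non-identifiable models. arXiv:2301.09131
22. Zhao, S., Witten, D., Shojaie, A.: In defense of the indefensible: a very naive approach to high-dimensional inference. arXiv:1705.05543
23. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834, Springer (2004)
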